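\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\es}{\mathsf{s}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Distribution-Free Lower Bounds on the Test Error\\ of Finite-Rank Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

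\begin{document}
\maketitle

\begin{abstract}
Sharp lower bounds on the test error of kernel ridge regression (KRR) are known when the sample is much larger than the rank, or when the eigenfunctions behave like Gaussian variables. Learned features need satisfy neither condition. We determine the best lower bound on the target-averaged test error that holds for every finite-rank kernel and every input distribution. The self-consistent equation of the Gaussian theory survives, with no assumption, as an inequality in which each eigenmode has its own effective ridge. This inequality is the only constraint: each of its solutions is attained by some kernel with $1+o(1)$ times as many samples, up to an exponentially small remainder. As a consequence we obtain the optimal eigenvalue-only lower bound on Gaussian process learning curves, in explicit form. We also prove, with exponential tails, that the ridgeless variance of every finite-rank kernel blows up at the interpolation threshold unless the feature matrix is singular.
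\end{abstract}

\section{Introduction}\label{sec:intro}

How much does the spectrum of a kernel say about its test error? For kernel ridge regression (KRR) with rank $M$ and $N$ samples, Cheng, Lucchi, Dokmani\'c, Kratsios and Belius \cite{cheng2023} give upper and lower bounds that match as $N\to\infty$. They assume sub-Gaussian eigenfunctions and expand around the population covariance, so $N$ must be far larger than $M$. When $N$ is comparable to the effective dimension, the test error is usually predicted from a self-consistent equation for one \emph{effective ridge} \cite{sollich2002,bordelon2020,simon2023}. This prediction is a theorem if the eigenfunctions concentrate as Gaussian variables do \cite{chengmontanari2024,misiakiewicz2024}. It cannot hold in general, since kernels with equal spectra can have very different learning curves \cite{sollich2002}.

For arbitrary eigenfunctions there is no useful upper bound: they may live on a set that the sample never visits. Lower bounds do exist. That of Micchelli and Wahba \cite{micchelli1981} counts dimensions and ignores the noise. That of Opper and Vivarelli \cite{opper1999} accounts for the noise but lets every mode use the whole sample. That of Mourtada \cite{mourtada2022} sees both effects, but only for targets of unbounded size. To our knowledge, the best possible bound was not known. We find it here.

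\paragraph{Contribution}
Our lower bounds assume only that the eigenfunctions are orthonormal and the inputs are i.i.d.
\begin{enumerate}
\item[(i)] \textbf{A sample budget for every kernel:} Learning a mode to a given accuracy has an explicit cost, and the costs of all modes sum to at most $N+1$. This holds for all $N$, $M$ and ridge parameters.
\item[(ii)] \textbf{Optimality:} Every way of spending the budget is realized by some kernel, up to a factor $1+o(1)$ in the sample size. This yields the optimal lower bound on the test error. It equals the Gaussian prediction only when all modes have equal power.
\item[(iii)] \textbf{Blow-up at the threshold:} We prove the blow-up of the ridgeless variance that \cite{cheng2023} expected for all finite-rank kernels, under an invertibility condition that cannot be dropped. We also bound the smallest eigenvalue of the empirical covariance by its Gaussian order.
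\end{enumerate}
Table \ref{tab:comparison} places these results among earlier ones.

\begin{table}[ht]
\caption{Lower bounds and formulas for the test error. (*): up to a factor $1+o(1)$ in the sample size and an exponentially small remainder.}
\label{tab:comparison}
\centering\small
\begin{tabular}{lcccccc}
\toprule
 & \cite{cheng2023} & \cite{chengmontanari2024,misiakiewicz2024} & \cite{micchelli1981} & \cite{opper1999} & \cite{mourtada2022} & This paper\\
\midrule
Arbitrary eigenfunctions & no & no & yes & yes & yes & yes\\
Depends on the power of the target in each mode & yes & yes & yes & yes & no & yes\\
Noise amplification when $N$ is close to $M$ & no & yes & no & no & yes & yes\\
Best distribution-free bound for all parameters* & -- & -- & no & no & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Organization of Paper}
Section \ref{sec:applications} describes where distribution-free bounds are needed, and Section \ref{sec:prelim} sets up the problem. The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:discussion}. Appendix \ref{app:glossary} lists the notation, Appendix \ref{app:classical} recalls standard tools, and Appendix \ref{app:proofs} contains the proofs.

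\section{Applications}\label{sec:applications}

\paragraph{Application: Frozen Features}
Retraining the last layer of a network is KRR with a finite-rank kernel. Its eigenvalues can be estimated from unlabelled data, but concentration of its eigenfunctions is hard to verify. Our bounds apply to such features as they are.

\paragraph{Application: Gaussian Process Learning Curves}
If the target is a Gaussian process with covariance $K$, the Bayes estimator is KRR, and its average test error is called the learning curve of $K$. We determine the lowest learning curve compatible with given eigenvalues.

\paragraph{Application: Other Learners}
The lower bound covers every method that is linear in the labels. This includes infinite-rank kernels, gradient flow stopped at a fixed time, and reweighted least squares. For Gaussian targets and noise, it covers all methods.

\section{Preliminary}\label{sec:prelim}

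We keep the notation of \cite{cheng2023} where possible. The letters $c$ and $C$ denote positive absolute constants.

\subsection{The Training and Testing Data}
The inputs $\mathbf X=(x_1,\dots,x_N)$ are i.i.d.\ with law $\rho$ on $\mathcal X\subset\R^d$. The labels are $y_i=\tilde f(x_i)+\epsilon_i$. The noise variables are i.i.d.\ and independent of $\mathbf X$, with mean $0$ and variance $\sigma^2>0$.

\subsection{The Finite-Rank Kernel Ridge Regressor}
A kernel of rank $M$ has the form $K(x,x')=\sum_{k=1}^M\lambda_k\psi_k(x)\psi_k(x')$, with $\lambda_k>0$ and $\psi_1,\dots,\psi_M$ orthonormal in $L^2_\rho$. Its reproducing kernel Hilbert space is $\cH$. Let $\bpsi_i=(\psi_k(x_i))_{k\le M}$, and let $\Psi\in\R^{M\times N}$ have columns $\bpsi_i$. Orthonormality says that
\begin{equation}\label{eq:isotropy}
\E[\bpsi_i\bpsi_i^\top]=I_M .
\end{equation}

\begin{definition}[Learners]
KRR with ridge $\lambda>0$ minimizes $\frac1N\sum_i(f(x_i)-y_i)^2+\lambda\|f\|_\cH^2$ over $f\in\cH$. A \emph{learner} is any measurable map from the data to a function $\hat f\in L^2_\rho$. It is \emph{linear} if $\hat f=\sum_iy_ih_i$, where the functions $h_i$ depend on the data only through $\mathbf X$. KRR is linear.
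\end{definition}

\subsection{The Target Function}
We write $\tilde f=\sum_{k\le M}\tg_k\psi_k+\tg_{>M}\psi_{>M}$, where $\psi_{>M}$ has unit norm and is orthogonal to $\cH$. A learner can be tailored to any single target, so a lower bound has to involve a family of targets.

\begin{definition}[Power Profile]
Fix $v=(v_1,\dots,v_M)$ with $v_k>0$, and let $V=\diag(v)$. The target has \emph{power profile} $v$ if $(\tg_k)_{k\le M}$ is a centered random vector with covariance $V$, independent of the inputs and the noise. The coefficient $\tg_{>M}$ is fixed. In the \emph{sign model}, $\tg_k=\pm\sqrt{v_k}$ with independent uniform signs. In the \emph{Gaussian model}, the coefficients and the noise are Gaussian.
\end{definition}

The profile need not be related to the eigenvalues $\lambda_k$. Gaussian process regression is the Gaussian model with $v_k=\lambda_k$ and $\tg_{>M}=0$.

\subsection{Test Error}
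\begin{definition}[Test Error and Mode Errors]
The test error is $\cR=\E_\epsilon\|\hat f-\tilde f\|^2_{L^2_\rho}$. With $\hat\gamma_k=\langle\hat f,\psi_k\rangle_{L^2_\rho}$, the $k$th \emph{mode error} is $e_k=\E(\hat\gamma_k-\tg_k)^2$, averaged over inputs, noise and target.
\end{definition}
If $\hat f\in\cH$, then $\E\cR=\tg_{>M}^2+\sum_ke_k$.

\begin{definition}[Effective Ridge and Cost]\label{def:cost}
The \emph{effective ridge} $\kappa_k$ of an error $e_k<v_k$ is defined by $e_k=v_k\kappa_k/(v_k+\kappa_k)$. If $e_k\ge v_k$, we set $\kappa_k=\infty$. For a real number $n>0$, put $\nu=\sigma^2/n$. The \emph{cost} of the error $e_k$ is
\[
a_k(e_k)=\frac{e_k}{\kappa_k-\nu}\qquad\text{if }\nu<\kappa_k<\infty .
\]
It is $+\infty$ if $\kappa_k\le\nu$, and $0$ if $\kappa_k=\infty$. The vector $(e_k)$ is \emph{$n$-feasible} if $\sum_ka_k(e_k)\le n$.
\end{definition}

\section{Main Result}\label{sec:main}

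Our main theorem identifies the mode errors that can occur with $N$ samples.

\begin{theorem}[Sample Budget]\label{thm:main}
Fix $M$, a power profile $v$ and $\sigma^2>0$.
\begin{enumerate}
\item[(i)] \textbf{Lower bound:} For every $\rho$, every orthonormal system and every $N$, the mode errors of a linear learner are $(N+1)$-feasible. That is, all effective ridges exceed $\sigma^2/(N+1)$, and
\begin{equation}\label{eq:budget}
\sum_{k:\,e_k<v_k}\frac{e_k}{\kappa_k-\sigma^2/(N+1)}\le N+1 .
\end{equation}
In the Gaussian model this holds for every learner.
\item[(ii)] \textbf{Converse:} Let $\rho$ be atomless, let $\eta\in(0,1)$, and let $(e_k)$ be $n$-feasible. There are orthonormal functions $\psi_1,\dots,\psi_M,\psi_{>M}$, with sub-Gaussian norms at most $C/\eta$, such that the following holds. For every $N\ge(1+\eta)n$, KRR with $\lambda_k=v_k$ and $\lambda=\sigma^2/N$ satisfies
\[
\E(\hat\gamma_k-\tg_k)^2\le e_k+3v_k\exp(-c\eta^6n)\qquad\text{for all }k\le M .
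\]
This is true for every random target with profile $v$, and for every fixed target with $\tg_k^2=v_k$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The mode errors are at least the diagonal entries of $\E R$, where $R=(V^{-1}+\Psi\Psi^\top/\sigma^2)^{-1}$. We add one sample and apply $\Tr(TRTR^{-1})\ge\Tr T^2$ with a diagonal matrix $T$. Exchangeability turns this into a quadratic inequality in $T$, and the best $T$ gives \eqref{eq:budget}. The trace inequality is an equality when $T$ commutes with $R$. This suggests the converse: modes with different effective ridges should live on disjoint parts of the input space. See Appendices \ref{app:lower} and \ref{app:converse}.
\end{proof}

\begin{remark}
If all $\kappa_k$ equal $\kappa$, then $\sum_ka_k(e_k)=n$ becomes
\begin{equation}\label{eq:gaussian}
n\kappa=\sigma^2+\cG_n(v),\qquad \cG_n(v)=\sum_{k=1}^M\frac{v_k\kappa}{v_k+\kappa}.
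\end{equation}
This is the self-consistent equation of the Gaussian theory, and $\cG_n(v)$ is its predicted learning curve.
\end{remark}

Let $\cE_n(v)$ be the minimum of $\sum_ke_k$ over $n$-feasible vectors. For atomless $\rho$, let $\cR_N^*(v)$ be the best error that any KRR can guarantee:
\[
\cR_N^*(v)=\inf_{(\psi_k),\,\psi_{>M},\,(\lambda_k),\,\lambda}\ \ \max_{\tg_k=\pm\sqrt{v_k}}\ \E_{\mathbf X}\cR-\tg_{>M}^2 .
\]

\begin{corollary}[Optimal Lower Bound on the Test Error]\label{cor:optimal}
\leavevmode
\begin{enumerate}
\item[(i)] \textbf{Formula:} With $\nu=\sigma^2/n$,
\begin{equation}\label{eq:formula}
\cE_n(v)=\sum_{v_k\le\omega}v_k+\sum_{v_k>\omega}\frac{v_k}{v_k+\nu}\left(\nu+\sqrt{\frac{\nu\,\omega\,v_k}{v_k+\nu-\omega}}\right).
\end{equation}
Here $\omega\in(0,\max_kv_k)$ is the unique level at which the costs of the $M$ summands add up to $n$.
\item[(ii)] \textbf{Bound and optimality:} Every learner as in Theorem \ref{thm:main}(i) with values in $\cH$ satisfies $\E\cR\ge\tg_{>M}^2+\cE_{N+1}(v)$. For every $\eta\in(0,1)$,
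\[
\cE_{N+1}(v)\le\cR_N^*(v)\le\cE_{N/(1+\eta)}(v)+3\exp(-c\eta^6N)\sum_kv_k .
\]
The same two bounds hold for the infimum of the Gaussian process learning curve over all kernels with eigenvalues $v$.
\item[(iii)] \textbf{High probability:} Let $\tau,t>0$, and let $v\wedge\tau$ have entries $\min(v_k,\tau)$. With probability at least $1-\exp(-2t^2)$ over $\mathbf X$, all the learners in (ii) satisfy
\[
\E[\cR\mid\mathbf X]\ge\tg_{>M}^2+\cE_{N+1}(v\wedge\tau)-t\tau\sqrt N .
\]
\end{enumerate}
\end{corollary}

Our second theorem concerns $\lambda\to0$ and does not involve the target. If $\Psi\Psi^\top$ is invertible, the contribution of the noise to the ridgeless test error is $\text{variance}=\sigma^2\Tr(\Psi\Psi^\top)^{-1}$.

\begin{theorem}[Blow-up at the Threshold]\label{thm:blowup}
Let $K$ be any kernel of rank $M$, let $\rho$ be arbitrary, and let $N\ge M$.
\begin{enumerate}
\item[(i)] \textbf{Variance:} For $t\ge1$,
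\[
\Prob\left(\Psi\Psi^\top\text{ is invertible and }\ \sigma^2+\mathrm{variance}\le\frac{\sigma^2}{t}\cdot\frac{N+1}{N-M+1}\right)\le\big(t\exp(1-t)\big)^{N-M+1}.
\]
\item[(ii)] \textbf{Smallest eigenvalue:} For $1600(N-M+1)\le t\le N$,
\[
\Prob\left(\lambda_{\min}(\Psi\Psi^\top)\ge t^2/N\right)\le\exp(-t/100).
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
For (i), we add $k$ samples and evaluate the change of the determinant in two ways. For (ii), we project $k$ columns away from all the others. If the smallest eigenvalue were large, the projections would be too long or too close to orthogonal for $k$ i.i.d.\ vectors in dimension $k$. See Appendices \ref{app:variance} and \ref{app:eigenvalue}.
\end{proof}

\begin{remark}\label{rem:histogram}
Invertibility cannot be dropped in (i). Split $\mathcal X$ into $M$ cells of equal mass, and let $\psi_k$ be $\sqrt M$ times the indicator of the $k$th cell. The ridgeless fit averages the labels in each occupied cell, so its variance is at most $\sigma^2$ for all $N$. On the other hand, $\Psi\Psi^\top$ is almost surely invertible if no nonzero function in $\cH$ vanishes on a set of positive measure. This covers the two kernels used in the experiments of \cite{cheng2023}.
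\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Elaboration on Main Result}

\paragraph{The cost of a mode}
Let $L_k=1-e_k/v_k$ be the learned fraction of mode $k$. Its cost is $L_k/(1-\nu/\kappa_k)$. The numerator counts degrees of freedom. The denominator makes the cost diverge as the error approaches what the mode could achieve with the whole sample to itself. The optimum \eqref{eq:formula} abandons the modes below the level $\omega$ and shares the budget unequally among the others.

\paragraph{Gaussian features}
The next statement, proved in Appendix \ref{app:formula}, compares the optimum with \eqref{eq:gaussian}.

\begin{proposition}\label{prop:gaussian}
We have $\frac12\cG_{2n}(v)\le\cE_n(v)\le\cG_n(v)$. The second inequality is an equality if and only if all $v_k$ are equal. In that case, for $\tg_{>M}=0$ and $N\ge2$, the lower bound is exact up to two samples: $\cE_{N+1}(v)\le\cR_N^*(v)\le\cE_{N-1}(v)$.
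\end{proposition}

\paragraph{Ridge parameter}
The budget also constrains a given kernel at a given ridge $\lambda>0$. Let $L_k$ now be the expected $k$th coefficient of the KRR fit to the noiseless target $\psi_k$. Lemma \ref{lem:budget}, with $v_k=\lambda_k$ and with $N\lambda$ in place of $\sigma^2$, gives
\[
\sum_{k=1}^ML_k\left(1-\frac{N}{N+1}\cdot\frac{\lambda L_k}{\lambda_k(1-L_k)}\right)^{-1}\le N+1 .
\]
Simon et al.\ \cite{simon2023} call $L_k$ the learnability and prove the conservation law $\sum_kL_k\le N$. The extra factor shows how much of that budget a positive ridge must waste.

\paragraph{Variance}
For Gaussian features, $\sigma^2+\text{variance}$ has mean $\sigma^2(N-1)/(N-M-1)$. So Theorem \ref{thm:blowup}(i) has the best possible constant as $N-M\to\infty$. At $N=M$ it gives a variance of order at least $\sigma^2M$, and by (ii) a single direction of the noise already contributes this order.

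\subsection{Comparison with Prior Works}

\paragraph{Bounds from the spectrum alone}
Each cost is at least $L_k$, so feasibility implies $\sum_kL_k\le n$. It also implies $\kappa_k>\nu$. With $N+1$ in place of $N$, these two consequences are the bounds
\[
\sum_{k>N}v_k\quad(v_1\ge v_2\ge\cdots)\qquad\text{and}\qquad\sum_k\frac{v_k\sigma^2}{Nv_k+\sigma^2}
\]
of \cite{micchelli1981} and \cite{opper1999}. Plaskota's bound \cite{plaskota1990} holds for non-random designs too, including orthogonal ones, so it cannot see the amplification of noise by random sampling. Sollich and Halees \cite{sollich2002} compare such bounds and show that there are limits to what the eigenvalues can determine. Corollary \ref{cor:optimal} locates that limit for lower bounds.

\paragraph{Least squares with random design}
The closest result is due to Mourtada \cite{mourtada2022}: for every design, the minimax excess risk over all of $\cH$ is at least $\sigma^2M/(N-M+1)$. This is the limit of $\cE_{N+1}(v)$ as all $v_k\to\infty$. We borrow from that work the idea of adding a sample and using exchangeability. Our new step is the trace inequality with a free matrix $T$, which separates the modes. Mourtada's theorem gives the blow-up in expectation, and the case $k=1$ of Appendix \ref{app:variance} is essentially his argument. The higher moments rest on the Cauchy--Binet averaging used in volume sampling \cite{derezinski2018}. Pathak, Wainwright and Xiao \cite{pathak2024} describe minimax risks on ellipsoids through expected traces such as $\E\Tr R$, which depend on the design. We minimize this quantity over designs.

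\paragraph{Results under assumptions on the eigenfunctions}
The bounds of \cite{cheng2023}, the learning curves of \cite{cheng2024}, and the deterministic equivalents of \cite{chengmontanari2024,misiakiewicz2024} describe one kernel and one target. Where their assumptions hold, they say more about that pair than we do. We guessed the extremal designs by optimizing an input-dependent self-consistent equation of the kind studied in \cite{malzahn2001,niu2025}; the proofs do not use it. Within each block of our construction, the scaling of the features follows the power control of Tse and Hanly \cite{tse1999}.

\paragraph{Smallest singular value}
Upper bounds of the order in Theorem \ref{thm:blowup}(ii) are known for i.i.d.\ entries. See \cite{rudelson2008} for square sub-Gaussian matrices, \cite{wei2017,nguyen2018} for exponential tails, and \cite{tatarko2018} for finite variance with a polynomial tail. Gregoratti and Maran \cite{gregoratti2021} allow general i.i.d.\ rows and study the distribution near zero in fixed dimension. Our bound needs only \eqref{eq:isotropy}. Its order is attained by Gaussian matrices \cite{rudelson2009}. Its tail is optimal up to the constant in the exponent: for the kernel of Remark \ref{rem:histogram} with $t=N=M$, the probability is $M!/M^M\ge\exp(-t)$. Reading a minor of the inverse as a projected matrix is a device of Tao and Vu \cite{tao2010}.

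\subsection{Examples}

\paragraph{Equal powers at the threshold}
Let $v_k=1/M$ and $N=M-1$. By Proposition \ref{prop:gaussian} and \eqref{eq:gaussian},
\[
\cE_{N+1}(v)=\tfrac12\big(\sqrt{\sigma^4+4\sigma^2}-\sigma^2\big).
\]
For small noise this is about $\sigma$, while the bounds of \cite{micchelli1981} and \cite{opper1999} are about $1/M$ and $\sigma^2$. The ratio is unbounded; for $M=10^4$ and $\sigma=10^{-2}$ it is about $100$. No choice of kernel or ridge avoids this loss.

\paragraph{Strong modes and a weak tail}
Let $n/2$ modes have power tending to infinity, and spread a total power $s$ evenly over a growing number of other modes. Then $\cG_n\to\sigma^2+2s$, while $\cE_n\to\sigma^2+s$. With Gaussian features the weak modes act as extra noise on the strong ones. The optimal kernel keeps them apart.

\subsection{Future Research Direction}
Our optimality statement ranges over all kernels, and the extremal eigenfunctions are built for the purpose. We do not know the best bound within translation-invariant kernels, or for prescribed eigenvalues and ridge that do not match the target. We have also not optimized the exponent $6$ in Theorem \ref{thm:main}(ii).

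\begin{thebibliography}{99}\small
\bibitem{cheng2023} T.~S. Cheng, A.~Lucchi, I.~Dokmani\'c, A.~Kratsios and D.~Belius. A theoretical analysis of the test error of finite-rank kernel ridge regression. \emph{NeurIPS}, 2023. arXiv:2310.00987.
\bibitem{sollich2002} P.~Sollich and A.~Halees. Learning curves for Gaussian process regression: approximations and bounds. \emph{Neural Computation}, 2002.
\bibitem{bordelon2020} B.~Bordelon, A.~Canatar and C.~Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. \emph{ICML}, 2020.
\bibitem{simon2023} J.~B. Simon, M.~Dickens, D.~Karkada and M.~R. DeWeese. The eigenlearning framework: a conservation law perspective on kernel ridge regression and wide neural networks. \emph{TMLR}, 2023.
\bibitem{chengmontanari2024} C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Annals of Statistics}, 2024.
\bibitem{misiakiewicz2024} T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.
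\bibitem{micchelli1981} C.~A. Micchelli and G.~Wahba. Design problems for optimal surface interpolation. In \emph{Approximation Theory and Applications}, Academic Press, 1981.
\bibitem{opper1999} M.~Opper and F.~Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. \emph{Advances in Neural Information Processing Systems 11}, 1999.
\bibitem{mourtada2022} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 2022.
\bibitem{plaskota1990} L.~Plaskota. On average case complexity of linear problems with noisy information. \emph{Journal of Complexity}, 1990.
\bibitem{derezinski2018} M.~Derezi\'nski and M.~K. Warmuth. Reverse iterative volume sampling for linear regression. \emph{JMLR}, 2018.
\bibitem{pathak2024} R.~Pathak, M.~J. Wainwright and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Annals of Statistics}, 2024.
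\bibitem{cheng2024} T.~S. Cheng, A.~Lucchi, A.~Kratsios and D.~Belius. A comprehensive analysis on the learning curve in kernel ridge regression. \emph{NeurIPS}, 2024. arXiv:2410.17796.
\bibitem{malzahn2001} D.~Malzahn and M.~Opper. A variational approach to learning curves. \emph{NeurIPS}, 2001.
\bibitem{niu2025} C.~Niu, Z.~Liao, Z.~Ling and M.~W. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.
\bibitem{tse1999} D.~N.~C. Tse and S.~V. Hanly. Linear multiuser receivers: effective interference, effective bandwidth and user capacity. \emph{IEEE Transactions on Information Theory}, 1999.
\bibitem{rudelson2008} M.~Rudelson and R.~Vershynin. The least singular value of a random square matrix is $O(n^{-1/2})$. \emph{Comptes Rendus Math\'ematique}, 2008.
\bibitem{wei2017} F.~Wei. Upper bound for intermediate singular values of random matrices. \emph{Journal of Mathematical Analysis and Applications}, 2017.
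\bibitem{nguyen2018} H.~H. Nguyen and V.~H. Vu. Normal vector of a random hyperplane. \emph{International Mathematics Research Notices}, 2018.
\bibitem{tatarko2018} K.~Tatarko. An upper bound on the smallest singular value of a square random matrix. \emph{Journal of Complexity}, 2018.
\bibitem{gregoratti2021} M.~Gregoratti and D.~Maran. Least singular value and condition number of a square random matrix with i.i.d.\ rows. arXiv:2004.06757, 2020.
\bibitem{rudelson2009} M.~Rudelson and R.~Vershynin. Smallest singular value of a random rectangular matrix. \emph{Communications on Pure and Applied Mathematics}, 2009.
\bibitem{tao2010} T.~Tao and V.~Vu. Random matrices: the distribution of the smallest singular values. \emph{Geometric and Functional Analysis}, 2010.
\bibitem{mcdiarmid1989} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{laurent2000} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 2000.
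\end{thebibliography}

\newpage
\appendix
\noindent{\Large\textbf{Appendix}}

\section{Glossary}\label{app:glossary}
\begin{center}
\begin{tabular}{lll}
\toprule
Name & Notation & Expression\\
\midrule
feature matrix & $\Psi$ & $[\psi_k(x_i)]_{k,i}$, with columns $\bpsi_i$\\
power profile & $v$, $V$ & $v_k=\E\tg_k^2$, \ $V=\diag(v)$\\
posterior covariance & $R$ & $(V^{-1}+\Psi\Psi^\top/\sigma^2)^{-1}$\\
noise per sample & $\nu$ & $\sigma^2/n$\\
effective ridge & $\kappa_k$ & $(1/e_k-1/v_k)^{-1}$\\
cost & $a_k(e_k)$ & $e_k/(\kappa_k-\nu)$\\
optimal bound, Gaussian prediction & $\cE_n$, $\cG_n$ & \eqref{eq:formula}, \eqref{eq:gaussian}\\
symmetric polynomial & $\es_q(A)$ & sum of the principal $q\times q$ minors of $A$\\
\bottomrule
\end{tabular}
\end{center}

\section{Classical Tools}\label{app:classical}

\subsection{The Posterior Covariance}

\begin{lemma}\label{lem:posterior}
For a linear learner, and for any learner in the Gaussian model,
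\[
\E[(\hat\gamma_k-\tg_k)^2\mid\mathbf X]\ge R_{kk}.
\]
Equality holds for KRR with $\lambda_k=v_k$ and $\lambda=\sigma^2/N$ if $\Psi h=0$, where $h=\tg_{>M}\psi_{>M}(\mathbf X)\in\R^N$. Moreover, if $\varphi_k\in\R^N$ is the $k$th row of $\Psi$, then
\begin{equation}\label{eq:diagonal}
\frac1{R_{kk}}=\frac1{v_k}+\varphi_k^\top\Big(\sigma^2I+\sum_{l\ne k}v_l\varphi_l\varphi_l^\top\Big)^{-1}\varphi_k .
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\Psi^\top V\Psi+\sigma^2I$ and $W_*=V\Psi S^{-1}=R\Psi/\sigma^2$. By the Woodbury identity, $R=V-V\Psi S^{-1}\Psi^\top V$. A linear learner has $\hat\gamma=Wy$, with $W$ depending on $\mathbf X$. Given $\mathbf X$, the second moment matrix of $\hat\gamma-\tg$ is
\[
(W\Psi^\top-I)V(W\Psi^\top-I)^\top+\sigma^2WW^\top+Whh^\top W^\top=R+(W-W_*)S(W-W_*)^\top+Whh^\top W^\top .
\]
This dominates $R$. The stated KRR has $W=W_*$, which gives equality when $\Psi h=0$. In the Gaussian model $R$ is the posterior covariance, so no learner does better. Finally, $R_{kk}=v_k-v_k^2\varphi_k^\top S^{-1}\varphi_k$, and the Sherman--Morrison formula gives \eqref{eq:diagonal}.
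\end{proof}

\subsection{Standard Facts}
\begin{enumerate}
\item[(F1)] If $A\succ0$, then $0\le\Tr A^{-1}-\Tr(A+zz^\top)^{-1}\le\|A^{-1}\|$ for all $z$. This follows from Sherman--Morrison.
\item[(F2)] \cite{mcdiarmid1989} Suppose a function $F$ of $m$ independent variables changes by at most $b$ when one of them is replaced. Then $\Prob(F\le\E F-u)\le\exp(-2u^2/(mb^2))$.
\item[(F3)] \cite[Lemma 1]{laurent2000} If $g$ is standard Gaussian and $A\succeq0$, then $\Prob(g^\top Ag<\Tr A-2\sqrt{u\Tr A^2})\le\exp(-u)$.
\item[(F4)] Let $Y$ be the Gram matrix of $k$ i.i.d.\ vectors with second moment matrix $\Sigma$. Then $\E\,\es_q(Y)=\binom kq\,q!\,\es_q(\Sigma)$. Indeed, expanding the determinant shows that $q$ such vectors, restricted to a set $I$ of $q$ coordinates, have mean squared determinant $q!\det\Sigma_{II}$. Now sum over $I$ by Cauchy--Binet.
\end{enumerate}
Recall also that $\es_q(A)$ is the $q$th elementary symmetric polynomial in the eigenvalues of $A$.

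\section{Proofs}\label{app:proofs}

\subsection{The Lower Bound}\label{app:lower}

We first record the shape of the cost. Put $r_k=\nu v_k/(v_k+\nu)$. The range $\nu<\kappa_k\le\infty$ corresponds to errors $e>r_k$. Substituting $\kappa_k=ev_k/(v_k-e)$ gives
\begin{equation}\label{eq:cost}
a_k(e)=\frac{e(v_k-e)}{(v_k+\nu)(e-r_k)}=\frac1{v_k+\nu}\left(\frac{r_k(v_k-r_k)}{e-r_k}+v_k-r_k-e\right),\qquad r_k<e\le v_k .
\end{equation}
On this interval $a_k$ is strictly convex and decreases from $+\infty$ to $0$. So $a_k$ is nonincreasing on $[0,\infty]$. By Lemma \ref{lem:posterior}, Theorem \ref{thm:main}(i) therefore reduces to the next lemma.

\begin{lemma}\label{lem:budget}
The numbers $e_k=\E R_{kk}$ are $(N+1)$-feasible.
\end{lemma}

\begin{proof}
Let $\nu=\sigma^2/(N+1)$. Since $0\prec R\preceq V$, we have $0<e_k\le v_k$. Draw one more independent input, and write $\bpsi=\bpsi_{N+1}$. Put
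\[
D=\sigma^2+\bpsi^\top R\bpsi,\qquad R_+=\Big(V^{-1}+\sigma^{-2}\sum_{i\le N+1}\bpsi_i\bpsi_i^\top\Big)^{-1}=R-\frac{R\bpsi\bpsi^\top R}{D}.
\]
Let $T=\diag(t_k)$ be deterministic, and let $A=R_+^{1/2}TR_+^{-1/2}$. Every real square matrix satisfies $\Tr A^2\le\Tr A^\top A$. Hence
\begin{equation}\label{eq:trace}
\sum_kt_k^2\le\Tr(TR_+TR_+^{-1})=\sum_k\frac{t_k^2(R_+)_{kk}}{v_k}+\frac1{\sigma^2}\sum_{i\le N+1}\bpsi_i^\top TR_+T\bpsi_i .
\end{equation}
We take expectations, which are finite because $R_+\preceq R\preceq V$. The first sum has mean at most $\sum_kt_k^2e_k/v_k$. The $N+1$ terms of the second sum have the same law. The last of them satisfies
\[
\bpsi^\top TR_+T\bpsi=\bpsi^\top TRT\bpsi-\frac{(\bpsi^\top TR\bpsi)^2}{D}\le\bpsi^\top TRT\bpsi-2\bpsi^\top TR\bpsi+D,
\]
because $x^2/D\ge2x-D$. The vector $\bpsi$ is independent of $R$ and satisfies \eqref{eq:isotropy}. So the right side has mean $\sum_k(t_k^2-2t_k+1)e_k+\sigma^2$.

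Multiply \eqref{eq:trace} by $\nu$ and use $e_k+\nu e_k/v_k-\nu=e_k(1-\nu/\kappa_k)$. This gives
\[
\sum_ke_k\Big(2t_k-1-t_k^2\big(1-\nu/\kappa_k\big)\Big)\le\sigma^2\qquad\text{for all real }t_1,\dots,t_M .
\]
If some $\kappa_k\le\nu$, the left side tends to $+\infty$ as $t_k\to\infty$. Hence all $\kappa_k>\nu$. Now take $t_k=(1-\nu/\kappa_k)^{-1}$. The $k$th term becomes $\nu e_k/(\kappa_k-\nu)=\nu a_k(e_k)$, so $\sum_ka_k(e_k)\le\sigma^2/\nu=N+1$.
\end{proof}

\subsection{The Converse}\label{app:converse}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
We may assume that $e_k\le v_k$ for all $k$. Put
\[
L_k=\frac{v_k}{v_k+\kappa_k},\qquad\delta_k=1-\frac{\nu}{\kappa_k}\in(0,1].
\]
Feasibility says that $\sum_kL_k/\delta_k\le n$. Let $J=\lceil10/\eta\rceil$ and $\zeta=1/J$, so that $\eta/11\le\zeta\le\eta/10$.

\emph{Step 1: grouping the modes.} For $j=1,\dots,J$, let $I_j=\{k:(j-1)\zeta<\delta_k\le j\zeta\}$, and define
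\[
d_j=\frac j{J+1},\qquad F_j=\sum_{k\in I_j}L_k,\qquad n_j=\frac{F_j}{d_j}+\zeta^2n,\qquad u_j=(1-d_j)n_j,\qquad p_j=\frac{n_j}{(1+3\zeta)n}.
\]
Then
\begin{equation}\label{eq:sizes}
u_j+F_j\le n_j,\qquad u_j\ge\zeta n_j/2,\qquad n_j\ge\zeta^2n .
\end{equation}
For $k\in I_j$ we have $d_j\ge\delta_k/(1+\zeta)$. Hence $\sum_jn_j\le(1+2\zeta)n$, and $1-\sum_jp_j\ge\zeta/2$. Split this remaining mass equally between $p_0$ and $p_\infty$. All $J+2$ probabilities are then at least $\zeta^2/2$.

For $k\in I_j$, put
\[
\beta_k=\frac{p_j\sigma^2}{\kappa_ku_j}=\frac{1-\delta_k}{(1+3\zeta)(1-d_j)}.
\]
Since $1-\delta_k<1-(j-1)\zeta=(1+\zeta)(1-d_j)$, we have $0\le\beta_k\le1$.

\emph{Step 2: the eigenfunctions.} Since $\rho$ is atomless, $(\mathcal X,\rho)$ carries a label $\ell\in\{0,1,\dots,J,\infty\}$ with law $(p_j)$, together with an independent standard Gaussian vector $(\xi_k)_{k\le M}$. Define
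\[
\psi_k=\xi_k\left(\sqrt{\frac{\beta_k}{p_j}}\,\mathbf 1_{\ell=j}+\sqrt{\frac{1-\beta_k}{p_0}}\,\mathbf 1_{\ell=0}\right)\quad(k\in I_j),\qquad\psi_{>M}=\frac{\mathbf 1_{\ell=\infty}}{\sqrt{p_\infty}} .
\]
These functions are orthonormal, and their sub-Gaussian norms are at most $C/\eta$.

Since $\psi_k\psi_{>M}=0$, Lemma \ref{lem:posterior} shows that the $k$th mode error of the stated KRR is $\E R_{kk}$ for every random target with profile $v$. Changing the sign of one $\psi_k$ changes neither the kernel nor the joint law of the functions. So all fixed targets with $\tg_k^2=v_k$ have the same mode errors, and these also equal $\E R_{kk}$. As $R_{kk}\le v_k$, it suffices to prove
\begin{equation}\label{eq:goal}
\Prob(R_{kk}>e_k)\le3\exp(-\zeta^6n/3).
\end{equation}
This is trivial if $\zeta^4n<2$. We therefore assume $\zeta^4n\ge2$, which gives $\zeta u_j\ge1$.

\emph{Step 3: reduction to one block.} Fix $k\in I_j$, and let $m=\lfloor(1+3\zeta)n_j\rfloor$. The number of samples with label $j$ is binomial. Since $(1+\zeta)(1+3\zeta)^2\le1+10\zeta\le N/n$, its mean is at least $(1+\zeta)(1+3\zeta)n_j$. By the Chernoff bound, it is smaller than $m$ with probability at most $\exp(-\zeta^2n_j/2)$.

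Condition on labels for which this does not happen. Keep the first $m$ samples with label $j$ and discard all other samples. This can only increase $R$. For $l\in I_j$, let $g_l\in\R^m$ collect the values of $\xi_l$ on the kept samples. These are independent standard Gaussian vectors. Put
\[
\mu_l=\frac{v_l\beta_l}{p_j\sigma^2}=\frac{v_l}{\kappa_lu_j},\qquad Q=\Big(I_m+\sum_{l\in I_j}\mu_lg_lg_l^\top\Big)^{-1},
\]
and let $Q_l$ be the same inverse with the $l$th term omitted. By \eqref{eq:diagonal}, $R_{kk}\le v_k/(1+\mu_kg_k^\top Q_kg_k)$. Hence $R_{kk}\le e_k$ whenever $g_k^\top Q_kg_k\ge u_j$.

\emph{Step 4: the trace of $Q$.} Let $\theta=\E\Tr Q$. Taking the trace of $QQ^{-1}$ and using Sherman--Morrison, we get
\[
m=\Tr Q+\sum_{l\in I_j}\frac{\mu_lg_l^\top Q_lg_l}{1+\mu_lg_l^\top Q_lg_l}.
\]
By (F1), $\E g_l^\top Q_lg_l=\E\Tr Q_l\le\theta+1$. Jensen's inequality gives
\[
m\le\theta+\sum_{l\in I_j}\frac{\mu_l(\theta+1)}{1+\mu_l(\theta+1)}.
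\]
Suppose that $\theta+1\le(1+3\zeta)u_j$. Then the $l$th term is at most $(1+3\zeta)L_l$. By \eqref{eq:sizes}, $m\le(1+3\zeta)n_j-1$, which contradicts the definition of $m$. Hence $\theta>(1+3\zeta)u_j-1\ge(1+2\zeta)u_j$.

\emph{Step 5: concentration.} Let $Z$ be the matrix with columns $\sqrt{\mu_l}\,g_l$. Then $\Tr Q=m-|I_j|+\Tr(I+Z^\top Z)^{-1}$. By (F1), this changes by at most $1$ when one row of $Z$ is replaced. Since $Q_k\succeq Q$, (F2) and \eqref{eq:sizes} give
\[
\Prob\big(\Tr Q_k<(1+\zeta)u_j\big)\le\exp(-2\zeta^2u_j^2/m)\le\exp(-\zeta^4n_j/3).
\]
The vector $g_k$ is independent of $Q_k$, and $\Tr Q_k^2\le\Tr Q_k$. When $\Tr Q_k\ge(1+\zeta)u_j$, (F3) therefore gives
\[
\Prob\big(g_k^\top Q_kg_k<u_j\mid Q_k\big)\le\exp\Big(-\frac{(\Tr Q_k-u_j)^2}{4\Tr Q_k}\Big)\le\exp(-\zeta^2u_j/5).
\]
By \eqref{eq:sizes}, each of the three failure probabilities is at most $\exp(-\zeta^6n/3)$. This proves \eqref{eq:goal}.
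\end{proof}

\subsection{The Optimal Bound}\label{app:formula}

\begin{proof}[Proof of Corollary \ref{cor:optimal}]
(i) For $\omega>0$, let $e_k(\omega)$ minimize $e+\omega a_k(e)$. By \eqref{eq:cost},
\[
-a_k'(e)=\frac1{v_k+\nu}\left(\frac{r_k(v_k-r_k)}{(e-r_k)^2}+1\right),
\]
which decreases from $+\infty$ to $1/v_k$ on $(r_k,v_k]$. So $e_k(\omega)=v_k$ if $v_k\le\omega$. Otherwise $e_k(\omega)$ solves $-a_k'(e)=1/\omega$. Since $r_k(v_k-r_k)=\nu v_k^3/(v_k+\nu)^2$, the solution is the summand in \eqref{eq:formula}.

The total cost $\sum_ka_k(e_k(\omega))$ is continuous on $(0,\max_kv_k)$ and decreases strictly from $+\infty$ to $0$. So it equals $n$ for exactly one $\omega$. For this $\omega$ and any $n$-feasible $(e_k)$,
\[
\sum_ke_k\ge\sum_k\big(e_k+\omega a_k(e_k)\big)-\omega n\ge\sum_ke_k(\omega).
\]

(ii) The lower bounds follow from Theorem \ref{thm:main}(i), since a maximum over signs is at least the average. The upper bounds follow from Theorem \ref{thm:main}(ii), applied to the minimizer for $n=N/(1+\eta)\ge N/2$.

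(iii) Let $R^\tau$ be defined like $R$, with the profile $v\wedge\tau$. Then $R\succeq R^\tau$, so Lemma \ref{lem:posterior} gives $\E[\cR\mid\mathbf X]\ge\tg_{>M}^2+\Tr R^\tau$. By Lemma \ref{lem:budget}, $\E\Tr R^\tau\ge\cE_{N+1}(v\wedge\tau)$. By (F1), replacing one input changes $\Tr R^\tau$ by at most $\tau$. Now apply (F2).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gaussian}]
The vector with the common effective ridge $\kappa$ from \eqref{eq:gaussian} is $n$-feasible, so $\cE_n\le\cG_n$. At this vector,
\[
-a_k'=\frac{\nu+\kappa^2/v_k}{(\kappa-\nu)^2}.
\]
If two of the $v_k$ differ, so do these slopes, and moving cost from one mode to the other lowers the total error. If all $v_k$ are equal, the minimizer in \eqref{eq:formula} has a common effective ridge and total cost $n$, so $\cE_n=\cG_n$.

Next let $\kappa$ solve \eqref{eq:gaussian} with $2n$ in place of $n$, and let $(e_k)$ be the minimizer for $\cE_n$. With $L_k=v_k/(v_k+\kappa_k)$, we have $\sum_kL_k\le n$ and $\kappa_k>\nu$. If $\kappa_k<\kappa$, then
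\[
\frac{v_k\kappa}{v_k+\kappa}-e_k=\frac{v_k}{v_k+\kappa}L_k(\kappa-\kappa_k)\le L_k(\kappa-\nu)_+ .
\]
Otherwise the left side is at most $0$. Summing over $k$ gives $\cG_{2n}-\cE_n\le(n\kappa-\sigma^2)_+\le\frac12\cG_{2n}$.

Finally let all $v_k$ be equal, put $z=\sigma^2/v_1$, and take standard Gaussian features. Write $A=\Psi\Psi^\top$ and $B=(A+zI)^{-1}$. By Lemma \ref{lem:posterior} and sign symmetry, $\cR_N^*\le\sigma^2\theta$ with $\theta=\E\Tr B$. Gaussian integration by parts in each column gives
\[
\E\Tr(BA)=\E\big[N\Tr B-\Tr B\,\Tr(BA)-\Tr(B^2A)\big].
\]
Substituting $BA=I-zB$, we obtain
\[
M=(N-1-M+z)\theta+z\,\E(\Tr B)^2+z\,\E\Tr B^2\ge(N-1-M+z)\theta+z\theta^2 .
\]
By \eqref{eq:gaussian}, $\cG_n/\sigma^2$ is the unique positive root $x$ of $M=(n-M+z)x+zx^2$. Hence $\sigma^2\theta\le\cG_{N-1}=\cE_{N-1}$.
\end{proof}

\subsection{The Ridgeless Variance}\label{app:variance}

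\begin{proof}[Proof of Theorem \ref{thm:blowup}(i)]
Let $m=N-M+1$. Fix $k\ge1$, draw $k$ further inputs, and put $A_j=\sum_{i\le j}\bpsi_i\bpsi_i^\top$. Let $U=(N+1)/(1+\Tr A_N^{-1})$ if $A_N$ is invertible, and $U=0$ otherwise. We have to bound $\Prob(U\ge tm)$.

If $A_N$ is invertible, then
\[
\frac{\det A_{N+k}}{\det A_N}=\prod_{i=N+1}^{N+k}\big(1+\bpsi_i^\top A_{i-1}^{-1}\bpsi_i\big)\le\prod_{i=N+1}^{N+k}\big(1+\bpsi_i^\top A_N^{-1}\bpsi_i\big).
\]
Given $A_N$, the right side has mean $(1+\Tr A_N^{-1})^k$. Jensen's inequality for $x\mapsto1/x$ gives
\[
\E U^k\le(N+1)^k\,\E\frac{\det A_N}{\det A_{N+k}},\qquad\text{where }0/0=0 .
\]
By Cauchy--Binet, the determinants of $\sum_{i\in S}\bpsi_i\bpsi_i^\top$ over the $N$-element sets $S\subset\{1,\dots,N+k\}$ sum to $\binom{N+k-M}{k}\det A_{N+k}$. By exchangeability,
\[
\E\frac{\det A_N}{\det A_{N+k}}\le\binom{N+k-M}{k}\Big/\binom{N+k}{k}=\prod_{j=1}^k\frac{N-M+j}{N+j}.
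\]
Thus $\E U^k\le m(m+1)\cdots(m+k-1)$ for all $k$. Hence $\E\exp(sU)\le(1-s)^{-m}$ for $0\le s<1$. Markov's inequality with $s=1-1/t$ completes the proof.
\end{proof}

\subsection{The Smallest Eigenvalue}\label{app:eigenvalue}

\begin{proof}[Proof of Theorem \ref{thm:blowup}(ii)]
Put $l=N-M$, $k=\lfloor t/16\rfloor$, $q=k-l$ and $b=\binom kl$. Then $100(l+1)\le k\le N/16$. Let $\mathcal A$ be the event $\lambda_{\min}(\Psi\Psi^\top)\ge t^2/N$. Below, $S$ runs over the $k$-element subsets of $\{1,\dots,N\}$.

\emph{Step 1: two expectations.} Let $E_S\subset\R^M$ be the orthogonal complement of $\{\bpsi_i:i\notin S\}$. For $i\in S$, let $z_i$ be the projection of $\bpsi_i$ onto $E_S$. Let $Y_S$ be the Gram matrix of the $z_i$, and $\hat Y_S$ that of the $z_i/\|z_i\|$, with $0/0=0$.

Given the other columns, the $z_i$ are i.i.d., and their second moment matrix is the identity of $E_S$. The second moment matrix of $z_i/\|z_i\|$ has trace at most $1$. By (F4) and Maclaurin's inequality,
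\begin{equation}\label{eq:two}
\E\big[\es_q(Y_S)\mathbf 1_{\dim E_S\le k}\big]\le b^2q!,\qquad\E\big[\es_q(\hat Y_S)\mathbf 1_{\dim E_S\le k}\big]\le b^2q!/k^q .
\end{equation}

\emph{Step 2: minors of an inverse.} On $\mathcal A$, append $l$ rows of squared length $t^2/N$ to $\Psi$, orthogonal to each other and to the rows of $\Psi$. The resulting $N\times N$ matrix $\Psi'$ is invertible, and $H=(\Psi'^\top\Psi')^{-1}$ satisfies $\|H\|\le N/t^2$. Let $H_S$ be its principal submatrix on $S$.

Let $E_S'\subset\R^N$ be the orthogonal complement of the columns of $\Psi'$ outside $S$. It has dimension $k$. By the Schur complement formula, $H_S^{-1}$ is the Gram matrix of the projections $z_i'$ of the columns in $S$ onto $E_S'$. Let $\Gamma_S$ be the Gram matrix of the $z_i'/\|z_i'\|$.

We can identify $E_S$ with $E_S'\cap(\R^M\times\{0\})$. So $\dim E_S\le k$, the codimension of $E_S$ in $E_S'$ is at most $l$, and $z_i$ is the projection of $z_i'$ onto $E_S$. Therefore $H_S^{-1}-Y_S$ is positive semidefinite of rank at most $l$. By Weyl's inequalities, $\es_q(Y_S)$ is at least the product of the $q$ smallest eigenvalues of $H_S^{-1}$.

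The same argument compares $\Gamma_S$ with the Gram matrix of the $z_i/\|z_i'\|$. The principal minors of the latter are at most those of $\hat Y_S$, because $\|z_i\|\le\|z_i'\|$. Since $\Tr\Gamma_S=k$, the $l$ largest eigenvalues of $\Gamma_S$ have product at most $(k/l)^l\le b$; for $l=0$ the product is $1=b$. Using the AM--GM inequality for $H_S$ as well, we get
\begin{equation}\label{eq:minors}
\es_q(Y_S)\ge(q/\Tr H_S)^q,\qquad\es_q(\hat Y_S)\ge\det\Gamma_S/b .
\end{equation}
Now let $I=\{i:H_{ii}\le1/(2t)\}$. We split $\mathcal A$ according to the size of $I$.

\emph{Step 3: the case $|I|\ge N/8$.} Since $k\le N/16$, a fraction at least $16^{-k}$ of the sets $S$ lie in $I$. For these sets, \eqref{eq:minors} gives $\es_q(Y_S)\ge(2tq/k)^q\ge(16k)^q$. So the average of $\es_q(Y_S)$ over all $S$ is at least $16^{-l}k^q$. By \eqref{eq:two} and Markov's inequality, this case has probability at most $16^lb^2q!/k^q$.

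\emph{Step 4: the case $|I|<N/8$.} Let $P$ be the matrix with entries $H_{ij}/\sqrt{H_{ii}H_{jj}}$ for $i,j\notin I$. It has unit diagonal, $\Tr P\ge7N/8$, and $\|P\|\le2t\|H\|\le N/(8k)$. Expanding in the eigenvalues of $P$ gives
\begin{equation}\label{eq:symmetric}
j\,\es_j(P)\ge\big(\Tr P-(j-1)\|P\|\big)\,\es_{j-1}(P)\ge\tfrac34N\,\es_{j-1}(P),\qquad1\le j\le k .
\end{equation}
For $S$ disjoint from $I$, the matrix $\Gamma_S$ is $P_S^{-1}$ rescaled to have unit diagonal. Since $\det P_S\le1$,
\[
\det\Gamma_S=\frac1{\det P_S\prod_{i\in S}(P_S^{-1})_{ii}}\ge\det P_S\cdot\Big(\frac{\Tr P_S^{-1}}{k}\Big)^{-k}.
\]
Give these sets the probability weights $\det P_S/\es_k(P)$. We have
\[
\sum_S\det P_S\,\Tr P_S^{-1}=\sum_S\es_{k-1}(P_S)\le N\es_{k-1}(P).
\]
By \eqref{eq:symmetric}, the weighted mean of $\Tr P_S^{-1}/k$ is therefore at most $4/3$. Jensen's inequality and \eqref{eq:symmetric} give
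\[
\sum_S\det\Gamma_S\ge\Big(\frac34\Big)^k\es_k(P)\ge\Big(\frac9{16}\Big)^k\frac{N^k}{k!}\ge\Big(\frac9{16}\Big)^k\binom Nk .
\]
By \eqref{eq:minors}, the average of $\es_q(\hat Y_S)$ over all $S$ is at least $(9/16)^k/b$. By \eqref{eq:two} and Markov's inequality, this case has probability at most $(16/9)^kb^3q!/k^q$.

\emph{Step 5: conclusion.} Since $l\le k/100$, we have $16^l\le(16/9)^k\le\exp(0.576k)$ and $b^3\le(100\mathrm e)^{3k/100}\le\exp(0.169k)$. Stirling's bound gives $q!/k^q\le\mathrm e\sqrt k\exp(-0.99k)$. Using $k\ge100$ and $k\ge t/17$, we conclude that
\[
\Prob(\mathcal A)\le2\mathrm e\sqrt k\exp(-0.245k)\le\exp(-k/5)\le\exp(-t/100).\qedhere
\]
\end{proof}

\end{document}
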